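\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\begin{frontmatter}
\title{Elimination-based tests for the triangular equivalence of black box
polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Gaussian elimination extends from matrices to polynomials that can
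only be evaluated. Given black boxes for $f$ and $g$, of degree at most $d$ in
$n$ variables, a Monte Carlo algorithm decides whether $g(x)=f(Tx+b)$ for some
invertible lower triangular $T$ and some vector $b$, and describes all the
solutions. It works in characteristic zero and over every finite field $\F_q$,
with evaluations in an extension when $q$ is small. The number of evaluations,
field operations and root extractions is polynomial in $n$, $d$ and, in the
finite case, $\log q$. The bit complexity is polynomial over every fixed finite
field, and over all finite fields when $T$ is unit triangular.
We then determine, up to a polynomial, the number of evaluations needed for any
block triangular shape, over large finite fields of characteristic greater
than $d$. Blocks of size two already require exponentially many. In that case
inequivalence has a short interactive certificate, whereas a non-interactive one
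needs exponential length or exponentially many evaluations.
\end{abstract}
\end{frontmatter}
\tableofcontents

\section{Introduction}

We work with polynomials in the \emph{black box} representation~\cite{KT90}: an
algorithm knows the number $n$ of variables and a bound $d$ on the total degree,
and it can ask for values at points of its choice. Arithmetic circuits, symbolic
determinants and tensor trains all provide such an access, although they may have
exponentially many terms. For a group $G\subseteq\GL_n(\F)$, two polynomials are
\emph{$G$-equivalent} if $g(x)=f(sx)$ for some $s\in G$. The question of this
paper is for which shapes of $s$ this can be decided in polynomial time, with no
assumption on $f$ and $g$.

The field $\F$ has characteristic zero or is finite, with $q$ elements and
characteristic $p$. As usual, when $q$ is small the black boxes must accept points
in an extension of $\F$; a point in an extension of degree $j$ is charged as $j$
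\emph{evaluations}. We also count \emph{field operations}, equality tests
included, and \emph{root extractions}. A root extraction takes $c\in\F^*$ and an
integer $\delta\geq1$ in binary, and returns a uniformly random $y\in\F$ with
$y^\delta=c$, or reports that there is none. Auxiliary computations with integers
are counted in bits. A \emph{Monte Carlo} algorithm errs with probability at most
$1/4$ on every input.

Our starting point is the work of Dumas, Kaltofen, Lucas and Pernet~\cite{DKLP20},
who certify the triangular equivalence of matrices, and the rank profile matrix,
with a few matrix-vector products. The rank profile matrix~\cite{DPS17} classifies
matrices under $A\mapsto LAU$, that is, bilinear forms under a triangular change
of each set of variables. In degree three, unrestricted equivalence is at least as
hard as graph isomorphism~\cite{AS06}; see also~\cite{GQ23}. It is thus natural to
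ask whether the triangular problem stays easy in higher degree.

Black box equivalence tests exist when one of the two polynomials is a fixed,
highly symmetric one, such as the determinant or the permanent~\cite{Kay12}. For
arbitrary pairs, the results that we know concern two commutative groups. For the
shifts $x\mapsto x+b$, Grigoriev~\cite{Gri97} gave algorithms of cost $n^{O(d)}$,
a quantum one in characteristic two. Dvir, Oliveira and Shpilka~\cite{DOS14}
reached polynomial time in characteristic zero or greater than $d$. For diagonal
matrices, Bl\"aser, Rao and Sarma~\cite{BRS17} reached polynomial time over the
reals. Orbits and stabilizers of \emph{explicit} vectors are better understood:
see~\cite{BDMWW21} for tori, and~\cite{Luks92} for finite solvable matrix groups
whose order has no large prime factor other than $p$. Applied to polynomials,
these methods take as input a list of up to $\binom{n+d}{d}$ coefficients.

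We first give a Monte Carlo algorithm for the whole triangular group
(Theorem~\ref{th:main}). It uses polynomially many evaluations, field operations
and root extractions, and it returns the set of all solutions. It also handles
affine triangular maps, unit triangular maps, shifts, scalings, and tensors of
unbounded order under one triangular matrix per mode. No root is extracted for
unit triangular groups. In particular, shift equivalence is decidable in
randomized polynomial time over every finite field, without the restriction on the
characteristic in~\cite{DOS14} (Corollary~\ref{cor:bit}).

We then consider block triangular matrices over $\F_q$, with diagonal blocks of
sizes $n_1,\dots,n_r$. Let
\begin{equation}\label{eq:kappa}
 \kappa=\max_{\alpha_1+\dots+\alpha_r\leq d}\ \prod_{i=1}^r
 \binom{n_i+\alpha_i-1}{\alpha_i}.
\end{equation}
If computation is free, $\kappa\cdot\poly(n,d,\log q)$ evaluations suffice
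(Theorem~\ref{th:upper}). If $p>d$, $\kappa>n^2$ and $q\geq16d\sqrt\kappa$, then
$2\sqrt\kappa$ evaluations are necessary (Theorem~\ref{th:lower}). Triangular
matrices have $\kappa=1$, whereas $n/2$ blocks of size two have $\kappa=2^{n/2}$
in degree $n/2$. Finally, under the same hypotheses, a non-interactive certificate
of inequivalence needs length or number of evaluations $\Omega(\kappa^{1/4})$,
while one round of interaction with an unbounded Prover makes both polynomial
(Theorem~\ref{th:cert}).

The obstacle to elimination is that coefficients are not available. The
coefficient of $x_1\cdots x_n$ in $\prod_i\sum_ja_{ij}x_j$, for instance, is a
permanent. We therefore take as pivot the heaviest monomial whose coefficient
\emph{varies along the current orbit}. All heavier terms cancel in the difference
of two members of the orbit, so the difference of their pivot coefficients can be
read. This suffices to make these two coefficients equal and to pass to a smaller
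group. The number of steps is then bounded in terms of the group, and not of the
number of monomials.

Several ingredients are borrowed. Descending a chain of stabilizers is Sims'
method~\cite{Sims70}, and~\cite{DOS14} descends such a chain degree by degree.
Random weights isolate a monomial as in Klivans and Spielman~\cite{KS01}.
Extracting monomials to obtain equations for a scaling appears in~\cite{BRS17}.
Substituting powers of one indeterminate to exploit a triangular shape is done
in~\cite[\S6]{DKLP20}, after Mulmuley~\cite{Mul86}. The tools of
Section~\ref{sec:toolbox} are standard, and are proved for completeness.

Throughout, $d\geq2$ and all polynomials have degree at most $d$. We write
$f^s(x)=f(sx)$, so that $(f^s)^{s'}=f^{ss'}$. Triangular means lower triangular.
A diagonal matrix is identified with the vector $t$ of its diagonal entries, and
$t^\alpha=\prod_it_i^{\alpha_i}$. We use the
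DeMillo--Lipton/Schwartz/Zippel lemma~\cite{DL78,Sch80,Zip79} without further
mention: a nonzero polynomial of degree $\delta$ vanishes with probability at most
$\delta/m$ when its variables are drawn independently and uniformly from a set of
size $m$.

\section{Pivots of black box polynomials}\label{sec:pivots}

Split the variables into $r$ consecutive blocks $x^{(1)},\dots,x^{(r)}$, of sizes
$n_1,\dots,n_r$. Let $P\subseteq\GL_n(\F)$ be the group of block lower triangular
matrices, and let $\bar s$ be the block diagonal part of $s\in P$. Let $V_\alpha$
be the space of polynomials that are homogeneous of degree $\alpha_i$ in $x^{(i)}$
for every $i$, and let $h_\alpha$ be the component of $h$ in $V_\alpha$. The
number $\kappa$ in~\eqref{eq:kappa} is the largest dimension of a $V_\alpha$.

In the \emph{triangular case} $r=n$, the space $V_\alpha$ is spanned by
$x^\alpha$, and we identify $h_\alpha$ with the coefficient of this monomial.

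\subsection{Representative polynomial for random weights}

Fix an integer $N\geq d$. A \emph{weight vector} $w$ has entries
$w_i\in\{iN,\dots,iN+N-1\}$ for $1\leq i\leq r$, so that $w_1<\dots<w_r$. The
weight of a multidegree $\beta$ is $w\cdot\beta$. The following is the isolation
lemma of~\cite{KS01}.

\begin{lemma}\label{lem:iso}
Let $\mathcal{M}\subseteq\{0,\dots,d\}^r$ be nonempty. For a uniformly random
weight vector, $\mathcal{M}$ has a unique element of largest weight with
probability at least $1-rd/N$.
\end{lemma}

\begin{proof}
Fix all the weights but $w_i$. As a function of $w_i$, the largest weight in
$\mathcal{M}$ is convex and piecewise linear, with slopes in $\{0,\dots,d\}$. It
thus has at most $d$ breakpoints. If two elements of largest weight differ in
coordinate $i$, then $w_i$ is a breakpoint, which has probability at most $d/N$.
Sum over $i$.
\end{proof}

Let $\Delta=d(n+1)N$, and let $\E$ be the smallest extension of $\F$ with at least
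$\Delta$ elements. The \emph{representative polynomial} of $h$ at $a\in\E^n$ is
\begin{equation}\label{eq:rep}
 \rho_{h,a}(X)=h\big(X^{w_1}a^{(1)},\dots,X^{w_r}a^{(r)}\big)
 =\sum_\beta h_\beta(a)\,X^{w\cdot\beta}.
\end{equation}
Its degree is less than $\Delta$, so it is interpolated from $\Delta$ values of
$h$. In the triangular case we write $\rho_h$ when $a=(1,\dots,1)$.

\subsection{Pivot of an orbit}

Let $S$ be a subgroup of $P$, and let $\Orb=\{g^s:s\in S\}$ be an orbit. Define
\[
 \mathcal{M}(\Orb)=\{\beta:\ h_\beta\neq h'_\beta\text{ for some }h,h'\in\Orb\}.
\]
This set is empty exactly when $\Orb$ is a single polynomial. If it has a unique
element of largest weight, we call that element the \emph{pivot} of $\Orb$ for $w$.

\begin{lemma}\label{lem:pivot}
Let $\alpha$ be the pivot of $\Orb$ for $w$, and let $g,h,h'\in\Orb$.
\begin{enumerate}
\item[(i)] The degree of $\rho_{h-h',a}$ is at most $w\cdot\alpha$, and its
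 coefficient in that degree is $(h-h')_\alpha(a)$.
\item[(ii)] For $s\in S$, we have
 $\big((h-h')^s\big)_\alpha=\big((h-h')_\alpha\big)^{\bar s}$.
\item[(iii)] The set $S'=\{s\in S:(g^s)_\alpha=g_\alpha\}$ is a proper subgroup of
 $S$ that contains the stabilizer of $g$ in $S$. The $S'$-orbit of $g$ is
 $\{f\in\Orb:f_\alpha=g_\alpha\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every nonzero component of $h-h'$ has its multidegree in $\mathcal{M}(\Orb)$.
Apart from $\alpha$, these multidegrees have weight less than $w\cdot\alpha$.
With~\eqref{eq:rep}, this gives (i).

The substitution $x\mapsto sx$ adds to $(\bar sx)^{(i)}$ only variables from
earlier blocks, which are lighter. Hence, for $v\in V_\beta$, all components of
$v^s-v^{\bar s}$ have weight less than $w\cdot\beta$, while
$v^{\bar s}\in V_\beta$. Applying this to each component of $h-h'$ gives (ii).

By (ii), $(h^s)_\alpha$ depends only on $h_\alpha$ and $s$ when $h\in\Orb$. Thus
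$S$ acts on the set $\{h_\alpha:h\in\Orb\}$. The action is transitive, the set has
at least two elements, and $S'$ is the stabilizer of $g_\alpha$. So $S'$ is a
proper subgroup. The two other claims of (iii) follow from the definition of $S'$.
\end{proof}

The pivot can be found without knowing $\mathcal{M}(\Orb)$. Take a list of
polynomials $\rho_{h-h',a}$ with $h,h'\in\Orb$, and suppose that
$(h-h')_\alpha(a)\neq0$ for at least one of them. By (i), any polynomial of largest
degree in the list has degree $w\cdot\alpha$ and leading coefficient
$(h-h')_\alpha(a)$. Multiplying $a^{(i)}$ by $\gamma\in\E^*$ multiplies this
coefficient by $\gamma^{\alpha_i}$. This reveals $\alpha_i$ when the order of
$\gamma$ exceeds $d$. Such a $\gamma$ is found by enumeration, because at most
$d(d+1)/2<\Delta-1$ elements have order at most $d$. We call these $r$ further
interpolations \emph{reading the pivot}.

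\section{Triangular group toolbox}\label{sec:toolbox}

\subsection{Echelon bases of unit triangular groups}

Let $\K=\F$ in characteristic zero and $\K=\F_p$ otherwise, and fix a basis of
$\F$ over $\K$. For a unit triangular matrix $u$ and $c\in\K$, let
$u^c=\sum_{j<n}\binom cj(u-I)^j$ in characteristic zero. Otherwise let $u^c$ be
the ordinary power, with $c$ taken in $\{0,\dots,p-1\}$. A \emph{unit triangular
group} is a group of unit triangular matrices that is closed under these powers.

List the entries of $u$ below the diagonal, one subdiagonal after the other,
starting next to the diagonal. Expanding them on the basis of $\F$ gives
coordinates $u[1],\dots,u[M]\in\K$, with $M=[\F:\K]\,n(n-1)/2$. Let $\lead(u)$ be
the index of the first nonzero coordinate, with $\lead(I)=\infty$. We have
\begin{equation}\label{eq:lead}
 (uv)[l]=u[l]+v[l]\quad\text{and}\quad v^c[l]=c\,v[l]
 \qquad\text{whenever }l\leq\lead(v).
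\end{equation}
Indeed $uv-I=(u-I)+(v-I)+(u-I)(v-I)$. The last product, like $(v-I)^j$ for
$j\geq2$, lies strictly below the first nonzero subdiagonal of $v-I$.

An \emph{echelon basis} of a unit triangular group $H$ is a list
$u_1,\dots,u_m\in H\setminus\{I\}$ with strictly increasing leads, among which the
lead of every element of $H\setminus\{I\}$ occurs. In particular $m\leq M$.

\begin{lemma}\label{lem:echelon}
Let $u_1,\dots,u_m$ be an echelon basis of $H$. Let $z:H\to(\F,+)$ be a
homomorphism with $z(u^c)=c\,z(u)$ for $c\in\K$, given by the values $z(u_i)$.
Then $z(H)$ is the $\K$-span of these values. A preimage of any element of $z(H)$,
and an echelon basis of $\ker z$, can be computed with polynomially many
operations.
\end{lemma}

\begin{proof}
Let $u\in H$ have the same lead as $u_j$. By~\eqref{eq:lead}, there is
$c_j\in\K^*$ such that $(u_j^{c_j})^{-1}u$ has a larger lead. Repeating this gives
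\begin{equation}\label{eq:sift}
 u=u_j^{c_j}u_{j+1}^{c_{j+1}}\cdots u_m^{c_m},\qquad c_j\neq0 .
\end{equation}
Since $z(\prod u_i^{c_i})=\sum c_iz(u_i)$, the image is as stated, and a preimage
is obtained by solving a linear system over $\K$.

For the kernel, treat the coordinates $\varphi:H\to\K$ of $z$ one after the other.
If $\varphi\neq0$, let $j$ be the largest index with $\varphi(u_j)\neq0$. For
$i<j$, replace $u_i$ by $u_iu_j^{c}$ with $c=-\varphi(u_i)/\varphi(u_j)$, and
update $z(u_i)$. Then remove $u_j$. The remaining elements lie in $\ker\varphi$
and keep their leads, by~\eqref{eq:lead}. By~\eqref{eq:sift}, an element with the
same lead as $u_j$ has value $c_j\varphi(u_j)\neq0$. The new list is therefore an
echelon basis of the unit triangular group $\ker\varphi$.
\end{proof}

\subsection{Diagonal groups}

For a lattice $\Lambda\subseteq\Z^n$, given by generators in binary, let
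\[
 \D(\Lambda)=\{t\in(\F^*)^n:\ t^\lambda=1\text{ for all }\lambda\in\Lambda\}.
\]

\begin{lemma}\label{lem:diag}
With polynomially many operations and at most $n$ root extractions, one can:
\begin{enumerate}
\item[(i)] given $\alpha\in\Z^n$ and $c\in\F^*$, find $t\in\D(\Lambda)$ with
 $t^\alpha=c$, or report that there is none;
\item[(ii)] draw a random \emph{test element} $t\in\D(\Lambda)$ such that, for
 every $\alpha\in\Z^n$ whose character is not identically $1$ on $\D(\Lambda)$, we
 have $t^\alpha\neq1$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Smith form of an integer matrix, with its unimodular multipliers, is
computable in polynomial time~\cite{KB79}. Apply it to the exponents of a system
of equations $t^{\lambda_j}=c_j$. The multipliers give an invertible monomial
change of the unknowns and an invertible multiplicative recombination of the
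equations, both evaluated by repeated squaring. The new system consists of
equations $y_i^{\delta_i}=c'_i$ in distinct unknowns and of conditions $c'_j=1$.
This proves (i).

In the same way $\D(\Lambda)$ becomes a product of groups
$\{y\in\F:y^{\delta_i}=1\}$ and of copies of $\F^*$. Draw the $y_i$ independently,
uniformly in each finite factor, and uniformly in $\{1,2\}$ in each infinite
factor, which occurs only in characteristic zero. A nontrivial character
$\prod y_i^{\beta_i}$ is nontrivial on some factor $i$. Then $y_i^{\beta_i}$ takes
any given value with probability at most $1/2$, which proves (ii).
\end{proof}

\subsection{Presentations of triangular groups}

A \emph{triangular group} is a product $\D(\Lambda)H$, where $H$ is a unit
triangular group normalized by $\D(\Lambda)$. A \emph{presentation} of it consists
of generators of $\Lambda$ and an echelon basis of $H$.

The group of all invertible triangular matrices has $\Lambda=0$. Its echelon basis
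consists of the elementary matrices $I+cE_{ij}$, with $i>j$ and $c$ in the basis
of $\F$. Taking $\Lambda=\Z^n$ gives the unit triangular matrices, and taking
$H=\{I\}$ gives the scalings. Keeping only the positions $(i,j)$ inside given
diagonal blocks gives one triangular matrix per mode of a tensor, the tensor being
viewed as a multilinear form.

For affine maps $x\mapsto Tx+b$, add a first variable $x_0$, require $t_0=1$, and
replace $f$ by $x_0^df(x/x_0)$, and similarly for $g$. Values with $x_0=0$ are
obtained by interpolation. The shifts correspond to $\Lambda=\Z^{n+1}$ and to the
positions $(i,0)$.

\section{Triangular equivalence of black box polynomials}\label{sec:main}

In this section we are in the triangular case $r=n$.

\subsection{One elimination step}

Lemma~\ref{lem:pivot} provides a smaller group as soon as two pivot coefficients
agree. We have to make them agree from their difference, and to keep the smaller
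group in the form $\D(\Lambda)H$. The latter may require moving both polynomials.

\begin{proposition}\label{prop:step}
Let $f$ and $g$ lie in the same orbit $\Orb$ of a triangular group
$S=\D(\Lambda)H$. Suppose that we are given a presentation of $S$, a weight
vector $w$, the pivot $\alpha$ of $\Orb$ for $w$, and an element
$t_*\in\D(\Lambda)$ with $t_*^\alpha\neq1$ if there is one. Then one can compute
$s',s''\in S$ and a presentation of a triangular group $S'\subsetneq S$ such that:
\begin{enumerate}
\item[(i)] $f^{s'}$ and $g^{s''}$ lie in the same orbit of $S'$;
\item[(ii)] $S'$ contains the stabilizer of $g^{s''}$ in $S$;
\item[(iii)] $S'=\D(\Lambda')H'$, with $H'\subseteq H$ and $\Lambda'$ equal to
 $\Lambda$ or to $\Lambda+\Z\alpha$.
\end{enumerate}
This takes at most $M+2$ representative polynomials, at most $n$ root extractions,
and polynomially many other operations.
\end{proposition}

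\begin{proof}
For $u\in H$ let $z(u)=(g^u-g)_\alpha$. Since $\bar u=I$,
Lemma~\ref{lem:pivot}(ii) gives $(h^u-g^u)_\alpha=(h-g)_\alpha$ for $h\in\Orb$.
Hence
\begin{equation}\label{eq:action}
 (h^{tu})_\alpha=t^\alpha h_\alpha+z(u)
 \qquad\text{for }h\in\Orb,\ t\in\D(\Lambda),\ u\in H .
\end{equation}
Applying~\eqref{eq:action} repeatedly shows that
\[
 z(uv)=z(u)+z(v)\qquad\text{and}\qquad z(t^{-1}ut)=t^\alpha z(u).
\]
Also $z(u^c)=c\,z(u)$ for $c\in\K$. This is clear over a finite field. In
characteristic zero, $z(u^c)$ is an additive polynomial function of $c$, hence a
linear one. So Lemma~\ref{lem:echelon} applies to $z$.

Let $W=z(H)$ and $H'=\ker z$. The group $H'$ is normalized by $\D(\Lambda)$, and
$t^\alpha W=W$ for all $t\in\D(\Lambda)$. By Lemma~\ref{lem:pivot}(i), we can
compute the values $z(u_i)$ and the difference $(f-g)_\alpha$. Moreover,
\eqref{eq:action} and $f\in\Orb$ imply
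\begin{equation}\label{eq:cong}
 f_\alpha\equiv t^\alpha g_\alpha\pmod W\qquad\text{for some }t\in\D(\Lambda).
\end{equation}

We choose $s',s''$ such that $(f^{s'})_\alpha=(g^{s''})_\alpha$, and we let $S'$ be
the group that Lemma~\ref{lem:pivot}(iii) associates with $g^{s''}$. Then
$S'\neq S$, and (i) and (ii) hold. If $t_*$ exists, the two coefficients
themselves can be computed, because
\[
 g_\alpha=\frac{(g^{t_*}-g)_\alpha}{t_*^\alpha-1}
 \qquad\text{and}\qquad f_\alpha=g_\alpha+(f-g)_\alpha .
\]
There are three cases.

\emph{Case 1: $t^\alpha=1$ on $\D(\Lambda)$.} By~\eqref{eq:cong}, $(g-f)_\alpha$
lies in $W$. Take $s'\in H$ with $z(s')=(g-f)_\alpha$, and $s''=I$.
By~\eqref{eq:action}, $S'=\D(\Lambda)H'$.

\emph{Case 2: $t_*$ exists and $g_\alpha\in W$.} By~\eqref{eq:cong}, $f_\alpha$
also lies in $W$. Take $s',s''\in H$ with $z(s')=-f_\alpha$ and
$z(s'')=-g_\alpha$. Both pivot coefficients become zero, and~\eqref{eq:action}
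gives $S'=\D(\Lambda)H'$ again.

\emph{Case 3: $t_*$ exists and $g_\alpha\notin W$.} The set
$\mathbb{L}=\{c\in\F:cW\subseteq W\}$ is a $\K$-subalgebra of the finite
extension $\F$ of $\K$. It is therefore a field, and it contains $t^\alpha$ for
all $t\in\D(\Lambda)$. In the $\mathbb{L}$-vector space $\F/W$, the class of
$g_\alpha$ is nonzero. So there is exactly one $c\in\mathbb{L}$ with
$f_\alpha\equiv c\,g_\alpha\pmod W$, namely the value $t^\alpha$
in~\eqref{eq:cong}. Both $\mathbb{L}$ and $c$ are found by linear algebra over
$\K$. By Lemma~\ref{lem:diag}(i) we find $t'\in\D(\Lambda)$ with
$(t')^\alpha=c^{-1}$. Then $g_\alpha-c^{-1}f_\alpha$ lies in $W$, so it equals
$z(u')$ for a computable $u'\in H$. Take $s'=t'u'$ and $s''=I$.

In this last case, an element $tu$ lies in $S'$ exactly when
$(t^\alpha-1)g_\alpha+z(u)=0$. As $t^\alpha-1\in\mathbb{L}$ and
$g_\alpha\notin W$, this is equivalent to $t^\alpha=1$ and $z(u)=0$. Hence
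$S'=\D(\Lambda+\Z\alpha)H'$.
\end{proof}

\subsection{The equivalence test}

Let $G$ be a triangular group, and let $\ell$ be the total bit length of the
generators of its lattice. Algorithm~\ref{alg:main} iterates the elimination step,
with the parameters
\[
 R=M+n+\lceil n\log_2d\rceil+\ell,\qquad N=16nd(R+1),\qquad
 \nu=\lceil\log_2(16(R+1))\rceil .
\]
If one of its instructions cannot be carried out, for instance because an equation
has no solution, it stops and answers ``inequivalent''.

\begin{algorithm}[htbp]
\caption{Triangular equivalence of black box polynomials}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE black boxes for $f$ and $g$, a presentation of a triangular group $G$
\STATE $S\gets G$;\quad $s_f\gets I$;\quad $s_g\gets I$
\FOR{at most $R+1$ iterations}
 \STATE write $S=\D(\Lambda)H$, with echelon basis $u_1,\dots,u_m$, and let
  $h=g^{s_g}$
 \STATE draw a weight vector $w$ and independent test elements
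  $t_1,\dots,t_\nu\in\D(\Lambda)$
 \STATE\label{line:rep} interpolate $\rho_{h^s-h}$ for all
  $s\in\{u_1,\dots,u_m,t_1,\dots,t_\nu\}$
 \IF{all these polynomials are zero}
  \STATE draw $a$ with coordinates uniform in a subset of $\E$ of size $\Delta$
  \STATE\label{line:check} \textbf{return} $(s_f,S,s_g)$ if $f(s_fa)=g(s_ga)$,
   and ``inequivalent'' otherwise
 \ENDIF
 \STATE read the pivot $\alpha$ from one of them of largest degree
 \STATE let $t_*$ be one of the $t_j$ with $t_j^\alpha\neq1$, if there is one
 \STATE apply Proposition~\ref{prop:step} to $f^{s_f}$ and $g^{s_g}$, to get
  $s'$, $s''$ and $S'$
 \STATE $s_f\gets s_fs'$;\quad $s_g\gets s_gs''$;\quad $S\gets S'$
\ENDFOR
\STATE \textbf{return} ``inequivalent''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\F$ be finite or of characteristic zero. Let $G\subseteq\GL_n(\F)$ be a
triangular group given by a presentation, and let $f$ and $g$ be black box
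polynomials of degree at most $d$ that can be evaluated over $\E$. With probability
at least $3/4$, Algorithm~\ref{alg:main} answers ``inequivalent'' if $f$ and $g$
are not $G$-equivalent, and otherwise returns $s_f$, $s_g$ and a presentation of a
group $S$ such that
\[
 \{s\in G:\ f^s=g\}=s_f\,S\,s_g^{-1}.
\]
The number of evaluations, operations and root extractions is polynomial in $n$,
$d$, $\ell$ and, if $\F$ is finite, $\log q$. No root extraction is needed if $G$
is unit triangular.
\end{theorem}

\begin{proof}
Suppose first that $f$ and $g$ are $G$-equivalent. Consider the following
invariant, which holds initially: $f^{s_f}$ and $h=g^{s_g}$ lie in the same orbit
$\Orb$ of $S\subseteq G$, and $S$ contains the stabilizer of $h$ in $G$.

Call an iteration \emph{lucky} if $\Orb=\{h\}$, or if the two following conditions
hold: $\Orb$ has a pivot $\alpha$ for $w$; and some $t_j^\alpha\neq1$, unless
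$t^\alpha=1$ on all of $\D(\Lambda)$. The orbit is fixed before $w$ is drawn, and
the $t_j$ are independent of $w$. By Lemmas~\ref{lem:iso} and~\ref{lem:diag}(ii),
an iteration that follows lucky ones is unlucky with probability at most
$nd/N+2^{-\nu}\leq1/(8(R+1))$. So all iterations are lucky with probability at
least $7/8$, and we assume that they are.

If $\Orb\neq\{h\}$, the subgroup that Lemma~\ref{lem:pivot}(iii) associates with
$h$ is proper. It thus fails to contain $H$ or fails to contain $\D(\Lambda)$. In
the first case the homomorphism $z(u)=(h^u-h)_\alpha$ is nonzero, hence nonzero on
some $u_i$. In the second case $(h^t-h)_\alpha=(t^\alpha-1)h_\alpha$ is nonzero for
some $t\in\D(\Lambda)$, hence for some $t_j$. In both cases a polynomial of
line~\ref{line:rep} has degree $w\cdot\alpha$, and the pivot is read correctly.
Proposition~\ref{prop:step} then applies. It preserves the invariant, because the
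stabilizer of $h^{s''}$ in $G$ is conjugate to that of $h$ by $s''\in S$, and so
lies in $S$.

Each such iteration makes $S$ smaller. If $H$ changes, its echelon basis gets
shorter, and this happens at most $M$ times. Otherwise $\Lambda$ is strictly
enlarged by a vector of Euclidean norm at most $d$. Consider the covolume of
$\Lambda$ in its real span. It is at most $2^\ell$ initially, by Hadamard's
inequality, and it is always at least $1$. At most $n$ enlargements raise the rank,
and each of them multiplies the covolume by at most $d$. Every other enlargement
divides it by at least $2$. There are thus at most $n+n\log_2d+\ell$ enlargements.

After at most $R$ iterations we therefore have $\Orb=\{h\}$. By the invariant,
$f^{s_f}=h$ and $S$ is the stabilizer of $h$ in $G$. The next iteration reaches
line~\ref{line:check} and returns $(s_f,S,s_g)$. This is correct, since for $s\in
G$ we have $f^s=g$ exactly when $s_f^{-1}ss_g$ stabilizes $h$.

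Suppose now that $f$ and $g$ are not $G$-equivalent. Whatever values are read,
$s_f$ and $s_g$ are products of elements of $G$. Thus $f^{s_f}\neq g^{s_g}$, and
the test of line~\ref{line:check} passes with probability at most
$d/\Delta\leq1/4$.

For the cost, each of the at most $R+1$ iterations interpolates $O(M+\nu+n)$
polynomials of degree less than $\Delta$, and uses Lemmas~\ref{lem:echelon}
and~\ref{lem:diag} polynomially often. The lattice is generated by its initial
generators and at most $R+1$ vectors with entries at most $d$, so all integers have
polynomial length. If $G$ is unit triangular, the test elements equal $I$ and only
Case~1 occurs, so no root is extracted.
\end{proof}

Root extractions cannot be avoided if a solution has to be returned. For the
diagonal group defined by $t_2=t_1^\delta$, a solution for $f=x_2$ and $g=cx_2$
contains a $\delta$-th root of~$c$.

\subsection{Bit complexity}

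\begin{corollary}\label{cor:bit}
The following problems have Monte Carlo algorithms whose bit complexity, and
number of evaluations, are polynomial in the stated parameters.
\begin{enumerate}
\item[(i)] Equivalence over any $\F_q$ under a presented unit triangular group, in
 particular under shifts; the parameters are $n$, $d$ and $\log q$.
\item[(ii)] Equivalence over $\F_q$ under a presented triangular group, given $B$
 such that no prime larger than $B$ has its square dividing $q-1$; the parameters
 are $n$, $d$, $\ell$, $\log q$ and $B$. One can always take $B=\lceil\sqrt q\,\rceil$.
\item[(iii)] Deciding whether $g(x)=f(Tx+b)$ for some rational unit triangular $T$
 and rational $b$, where $f$ and $g$ are given by division-free circuits over $\Z$;
 the parameters are $n$, $d$ and the bit size of the circuits.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. For (ii) we implement the root extractions. By trial
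division write $q-1=m_1m_2$, where $m_1$ gathers the prime factors up to $B$. Then
$m_2$ is squarefree, and $\F_q^*$ is the product of its subgroups of orders $m_1$
and $m_2$. In the first one, $y^\delta=c$ is solved by discrete
logarithms~\cite{PH78}. In the second one, let $m_3=m_2/\gcd(\delta,m_2)$, which
is coprime to $\delta$. There is a root exactly when $c^{m_3}=1$, and then
$c^{\,\delta^{-1}\bmod m_3}$ is one. Multiplying a root by
$y^{(q-1)/\gcd(\delta,q-1)}$, for a uniform $y\in\F_q^*$, makes it uniform.

For (iii), fix the random choices of Algorithm~\ref{alg:main}. They can be taken,
like the interpolation points, to be integers of polynomial length. The run,
including the circuit evaluations, is a sequence of polynomially many rational
operations and tests. Represent each value by a numerator and a denominator. Each
operation at most doubles their length, up to one bit, so the nonzero ones have at
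most $2^{\poly}$ prime factors in total. With probability close to one, a random
prime of sufficiently large polynomial length divides none of them. The run can
then be simulated modulo that prime, as in~\cite{Sch79}.
\end{proof}

\section{Block triangular equivalence}\label{sec:block}

We return to arbitrary block sizes, and take $\F=\F_q$. Since a single block gives
$P=\GL_n(\F)$, we now count only evaluations and leave the computation free.

\subsection{Upper bound}

\begin{theorem}\label{th:upper}
For every subgroup $G$ of $P$, there is a Monte Carlo algorithm that decides
$G$-equivalence with $\kappa\cdot\poly(n,d,\log q)$ evaluations.
\end{theorem}

\begin{proof}
Let $R=\lceil n^2\log_2q\rceil$ and $N=16nd(R+1)$. Start with $S=G$, and assume
that $f$ lies in the $S$-orbit $\Orb$ of $g$. An iteration draws $w$, and
$O(\log R)$ uniform pairs $(s,a)\in S\times\E^n$, and interpolates the polynomials
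$\rho_{g^s-g,a}$. If they are all zero, it compares $f$ and $g$ at a random point
and answers accordingly.

Suppose that $\Orb\neq\{g\}$ has a pivot $\alpha$, and let
$z(s)=(g^s-g)_\alpha\in V_\alpha$. By Lemma~\ref{lem:pivot}(iii), $z$ vanishes only
on a proper subgroup $S'$. Each pair thus has $z(s)(a)\neq0$ with probability at
least $\frac12(1-d/\Delta)\geq\frac14$. With Lemma~\ref{lem:iso} and enough pairs,
the pivot exists and is read correctly except with probability $1/(8(R+1))$.

Since $|\E|>d$, there are $\dim V_\alpha\leq\kappa$ points whose values determine
an element of $V_\alpha$. By Lemma~\ref{lem:pivot}(i), we can therefore compute
$(f-g)_\alpha$, or any $z(s)$, from $\kappa$ representative polynomials. Compute
$(f-g)_\alpha$, and compute $z$ on a generating set of $S$ of size at most
$\log_2|S|\leq R$. Lemma~\ref{lem:pivot}(ii) gives
\[
 z(s_1s_2)=z(s_1)^{\bar s_2}+z(s_2),
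\]
which determines $z$ on all of $S$, and hence $S'$, with no further evaluation.
As $f\in\Orb$, there is $s\in S$ with $z(s)=(f-g)_\alpha$, that is,
$(g^s)_\alpha=f_\alpha$. By Lemma~\ref{lem:pivot}(ii) and (iii), $f^{s^{-1}}$ lies
in the $S'$-orbit of $g$. Replace $f$ by $f^{s^{-1}}$ and $S$ by $S'$.

Each iteration at least halves $|S|$, so $f=g$ and $\Orb=\{g\}$ after at most $R$
of them. As before, we answer ``inequivalent'' if an instruction fails or after
$R+1$ iterations. For inequivalent inputs, the final comparison passes with
probability at most $d/\Delta$.
\end{proof}

\subsection{Lower bound}

Let $G_0$ be the group of invertible block diagonal matrices. Fix a multidegree
$\alpha$ with $\sum\alpha_i\leq d$, let $V=V_\alpha$ and
$\kappa_\alpha=\dim V$, and assume
\begin{equation}\label{eq:hyp}
 p>\max_i\alpha_i,\qquad \kappa_\alpha>n^2,\qquad q\geq16d\sqrt{\kappa_\alpha}.
\end{equation}
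Evaluations are linear forms on $V$, and $G_0$ acts on linear forms by
$(s\cdot\phi)(f)=\phi(f^s)$. We first show that two small spaces of linear forms
can be moved apart. The degeneration used for this is the one behind generic
initial ideals~\cite[\S15.9]{Eis95}.

\begin{lemma}\label{lem:apart}
Extend the scalars to the algebraic closure of $\F$, and assume
$p>\max_i\alpha_i$. If $A,B\subseteq V^*$ are subspaces with
$\dim A\cdot\dim B<\kappa_\alpha$, then $A\cap s\cdot B=0$ for some invertible
block diagonal $s$.
\end{lemma}

\begin{proof}
By Borel's fixed point theorem~\cite[Theorem~10.4]{Bor91}, a connected solvable
algebraic group acting on a nonempty projective variety has a fixed point. Apply
it to the closures of the $G_0$-orbits of $A$ and $B$ in their Grassmannians. The
first closure contains a subspace $A_0$ stable under the lower triangular matrices
of $G_0$. The second contains a subspace $B_0$ stable under the upper triangular
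ones. Having zero intersection is an open condition on pairs of subspaces. So if
$A_0\cap B_0=0$, then $s_1\cdot A\cap s_2\cdot B=0$ for some $s_1,s_2$, and
$s=s_1^{-1}s_2$ proves the lemma.

The diagonal matrices act on the monomials of $V$ by distinct characters. Hence
$A_0$ and $B_0$ are spanned by elements $m^*$ of the basis dual to the monomials.
Write a monomial as the weakly increasing sequence of the indices of its
variables, and order these sequences componentwise. The componentwise maximum
$m\vee m'$ and minimum $m\wedge m'$ of two monomials of $V$ are monomials of $V$.

Let $m^*\in A_0$, let $x_j$ divide $m$, let $x_{j+1}$ be in the same block as
$x_j$, and put $m'=mx_{j+1}/x_j$. For $s=I+E_{j+1,j}$, the value $(s\cdot m^*)(m')$
is the exponent of $x_{j+1}$ in $m'$. It lies between $1$ and $p-1$, so
$(m')^*\in A_0$. Any monomial above $m$ is reached by such moves, by raising each
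time the last index at which the two sequences differ. The monomials of $A_0$ are
therefore closed upwards. Likewise those of $B_0$ are closed downwards.

Suppose that some $m^*$ lies in $A_0\cap B_0$. Then
$m'\mapsto(m'\vee m,\,m'\wedge m)$ sends each monomial of $V$ to a monomial of
$A_0$ and a monomial of $B_0$. This map is injective, because
$i'=\max(i',i)+\min(i',i)-i$ in each component. Thus
$\kappa_\alpha\leq\dim A_0\cdot\dim B_0=\dim A\cdot\dim B$, a contradiction.
\end{proof}

We compare two distributions on pairs in $V$. Under $\Pr_0$, the polynomials $f$
and $g$ are uniform and independent. Under $\Pr_1$, the polynomial $f$ is uniform
and $g=f^s$, for an independent uniform $s\in G_0$.

\begin{lemma}\label{lem:dominate}
Assume~\eqref{eq:hyp}. Every adaptive randomized procedure that makes fewer than
$2\sqrt{\kappa_\alpha}$ evaluations satisfies
$\Pr_1[\text{accept}]\geq\frac{13}{15}\Pr_0[\text{accept}]$.
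\end{lemma}

\begin{proof}
Fix the coins of the procedure, and fix a transcript that is possible under
$\Pr_0$. A value in an extension of degree $j$ amounts to $j$ linear forms over
$\F$. Let $A$ and $B$ be the spans of the forms that the transcript applies to $f$
and to $g$. The transcript occurs exactly when $f$ and $g$ take prescribed values
on $A$ and $B$. Its probability under $\Pr_0$ is $q^{-\dim A-\dim B}$. Under
$\Pr_1$ it has the same probability, conditionally on any $s$ with
$A\cap s\cdot B=0$.

We have $\dim A+\dim B<2\sqrt{\kappa_\alpha}$, hence
$\dim A\cdot\dim B<\kappa_\alpha$. Form the matrix whose rows are a basis of $A$
and the images under $s$ of a basis of $B$. By Lemma~\ref{lem:apart}, it has a
minor of order $\dim A+\dim B$ that is a nonzero polynomial in the entries of $s$.
The degree of this minor is less than $2d\sqrt{\kappa_\alpha}\leq q/8$. A uniform
block diagonal matrix thus annihilates it with probability at most $1/8$, and is
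invertible with probability at least $1-n/q\geq15/16$. So $A\cap s\cdot B\neq0$
for at most a fraction $2/15$ of $G_0$. It remains to sum over the accepting
transcripts and to average over the coins.
\end{proof}

\begin{theorem}\label{th:lower}
Assume~\eqref{eq:hyp}, and let $G$ be a group with
$G_0\subseteq G\subseteq\GL_n(\F_q)$. Every Monte Carlo algorithm for the
$G$-equivalence of black box polynomials of degree at most $d$ makes at least
$2\sqrt{\kappa_\alpha}$ evaluations in the worst case.
\end{theorem}

\begin{proof}
Under $\Pr_0$, the pair is equivalent with probability at most
$|G|\,q^{-\kappa_\alpha}\leq1/q\leq1/16$. The answer ``inequivalent'' thus has
probability at least $\frac{15}{16}\cdot\frac34=\frac{45}{64}$. With fewer
evaluations, Lemma~\ref{lem:dominate} would give it probability at least
$\frac{39}{64}>\frac14$ under $\Pr_1$, where all pairs are equivalent.
\end{proof}

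If $p>d$, the first condition of~\eqref{eq:hyp} holds for an $\alpha$ with
$\kappa_\alpha=\kappa$, which gives the bound stated in the introduction. For
$\alpha=(1,\dots,1)$ it holds in every characteristic.

\begin{corollary}\label{cor:two}
Let $r\geq9$, $n=2r$, $d=r$ and $q\geq16r\,2^{r/2}$. Deciding equivalence under
block triangular matrices with $r$ blocks of size two requires at least
$2^{r/2+1}$ evaluations.
\end{corollary}

\section{Certificates for inequivalence}\label{sec:cert}

Equivalence is certified by a matrix $s$, which a Verifier checks at one random
point. For inequivalence under a triangular group, the Verifier can run
Algorithm~\ref{alg:main}. For larger blocks, Protocol~\ref{prot:ineq} is the usual
non-isomorphism protocol~\cite{GMW91}, with polynomials replaced by their values
at random points, as in~\cite{Thi98}. In it, $\E$ is the smallest extension of
$\F_q$ with at least $2d$ elements, and $m=\lceil n^2\log_2q\rceil+3$. The
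Prover's work is not bounded.

\begin{protocol}[htbp]
\centering
\begin{tabular}{|lcl|}
\hline
Prover & & Verifier\\
\multicolumn{3}{|c|}{black boxes $f_0$ and $f_1$}\\
\hline
& & draws $b\in\{0,1\}$ and $s\in P$\\
& & draws $a_1,\dots,a_m\in\E^n$\\
& $\xleftarrow{\ (a_i,\,y_i)_{i\leq m}\ }$ & $y_i=f_b(sa_i)$\\
finds $b'$ and $s'\in P$ with & &\\
$y_i=f_{b'}(s'a_i)$ for all $i$ & $\xrightarrow{\qquad b'\qquad}$ &
 $b'\stackrel{?}{=}b$\\
\hline
\end{tabular}
\caption{Block triangular inequivalence}\label{prot:ineq}
\end{protocol}

A certificate for inequivalence is \emph{complete} if true statements can be made
accepted with probability at least $3/4$. It is \emph{sound} if false statements
are accepted with probability at most $1/4$, whatever the Prover sends.

\begin{theorem}\label{th:cert}
Two parallel copies of Protocol~\ref{prot:ineq} form a complete and sound
one-round certificate for $P$-inequivalence over $\F_q$. Its communication,
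Verifier time and number of evaluations are polynomial in $n$, $d$ and $\log q$.
On the other hand, under~\eqref{eq:hyp}, every complete and sound non-interactive
certificate of $h$ bits, verified with at most $Q$ evaluations, satisfies
$(h+2)Q\geq\sqrt{\kappa_\alpha}/3$.
\end{theorem}

\begin{proof}
If $f_0$ and $f_1$ are inequivalent, a given member of the orbit of $f_{1-b}$
agrees with $f_b^s$ at all the $a_i$ with probability at most $2^{-m}$. The honest
Prover thus fails in one copy with probability at most $|P|\,2^{-m}\leq1/8$. If
they are equivalent, the challenges are independent of the two hidden bits, and
any Prover succeeds with probability at most $1/4$. The costs are read off the
protocol.

For the lower bound, repeat the non-interactive verification $6(h+2)$ times and
accept on a strict majority. By Hoeffding's inequality, both error probabilities
become at most $e^{-6(h+2)/8}\leq2^{-h-2}$. Under $\Pr_0$ the pair is inequivalent
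with probability at least $15/16$. So one of the $2^h$ strings is accepted under
$\Pr_0$ with probability at least $\frac{45}{64}2^{-h}$. Fix this string. If
$6(h+2)Q<2\sqrt{\kappa_\alpha}$, Lemma~\ref{lem:dominate} shows that it is accepted
under $\Pr_1$ with probability at least $\frac{39}{64}2^{-h}>2^{-h-2}$. This
contradicts soundness.
\end{proof}

\section{Conclusion}

Table~\ref{tab:before} recalls the closest earlier equivalence tests for arbitrary
pairs, and Table~\ref{tab:after} collects the bounds proved here.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
Group & Input & Field & Cost & Reference\\
\midrule
$A\mapsto LAU$ & matrices & any & $O(n^\omega)$ & \cite{DPS17}\\
Shifts & black boxes & char.\ $0$ or $>d$ & polynomial & \cite{DOS14}\\
Scalings & black boxes & $\mathbb{R}$ & polynomial & \cite{BRS17}\\
Solvable, small primes & explicit vectors & finite &
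 polynomial in $\binom{n+d}{d}$ & \cite{Luks92}\\
\bottomrule
\end{tabular}
\caption{Earlier equivalence tests ($\omega$ is an exponent for matrix
multiplication)}\label{tab:before}
\end{table}

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Group & Field & Bound & Result\\
\midrule
Triangular & char.\ $0$ or finite & polynomial, with root extractions &
 Thm.~\ref{th:main}\\
Triangular & fixed finite field & polynomial bit complexity & Cor.~\ref{cor:bit}\\
Unit triangular, shifts & any finite field & polynomial bit complexity &
 Cor.~\ref{cor:bit}\\
Block triangular & any finite field & $\kappa\cdot\poly$ evaluations suffice &
 Thm.~\ref{th:upper}\\
Block triangular & finite, under~\eqref{eq:hyp} &
 $2\sqrt{\kappa_\alpha}$ evaluations needed & Thm.~\ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Monte Carlo bounds of this paper, for black box
polynomials}\label{tab:after}
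\end{table}

Elimination needs much less than the coefficients of a polynomial. At each step it
needs only the heaviest component on which the members of an orbit differ. That
component is a single number for triangular groups, and a vector of length up to
$\kappa$ for block triangular ones. Under~\eqref{eq:hyp}, no other method avoids a
polynomial dependence on this length.

Several questions remain. In characteristic zero, Theorem~\ref{th:main} counts
field operations and root extractions, and we obtain a polynomial bit complexity
only in the unit triangular case. Infinite fields of positive characteristic are
not covered. The lower bounds need a large finite field, and they concern black
boxes only: their hard instances are random polynomials, so they say nothing about
algorithms that inspect a small circuit. Whether equivalence under blocks of size
two is tractable for such circuits is left open.

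\end{document}
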